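# When Is SumAvg-Envy-Freeness Attainable? A Sharp Threshold for House Allocation with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envy-free allocations often fail to exist, and giving the agents weights tends to make them rarer. Liu and Xiao proposed SumAvg-envy-freeness, under which envy counts only if it is present both with and without the weights. In their experiments it could be satisfied far more often. In this paper, we determine when SumAvg-envy-free house allocations exist for $n$ agents with independent random utilities. For every weight vector and all agent-specific non-atomic utility distributions, existence has a sharp threshold in the number of houses, given by an explicit min-max formula. The transition has width $O(\sqrt{n\log^3 n})$, which in general is optimal up to the logarithmic factor. The threshold was previously known only for equal weights, where it is $en$. For uniform utilities and weights drawn uniformly from a fixed positive interval, we show that it is $n+\Theta(\sqrt n)$ and characterize the constant, whereas ordinary weighted envy-freeness needs exponentially many houses. If instead all resources must be allocated, then under the same distributions SumAvg-envy-freeness can still fail with order $n\log n/\log\log n$ resources.

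## 1 Introduction

Fair division asks how to share resources among agents who value them differently. Its best-known criterion is envy-freeness: nobody should prefer another agent's share to her own [6]. For agents with unequal entitlements, Chakraborty et al. [1] studied weighted envy-freeness, which compares shares per unit of weight. Their experiments indicate that it is even harder to satisfy.

Recently, Liu and Xiao [10] proposed a remedy. They call the unweighted concept *Sum-envy-freeness* and the weighted concept *Avg-envy-freeness*. An allocation is *SumAvg-envy-free* if every ordered pair of agents passes at least one of the two tests. The purpose of this concept is that fair allocations should exist more often. The evidence for this is a set of experiments with eight resources and at most eight agents.

We ask how much is gained, and how the gain depends on the weights. Our main scenario is house allocation, where each of $n$ agents receives exactly one of $m$ resources, called houses. Additional houses can only help, so a concept can be measured by the number of houses it needs. Under independent random utilities, Manurangsi and Suksompong [14] showed that Sum-envy-freeness needs $(e+o(1))n$ houses. Thus about 63% of the houses stay empty.

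We find the corresponding number for SumAvg-envy-freeness, for all weights and all non-atomic utility distributions. With uniform utilities and uniformly drawn weights, the fraction of empty houses drops to order $n^{-1/2}$. We also show that there is no comparable gain when every resource must be allocated.

### 1.1 More Related Work

**Random Instances.** Dickerson et al. [5] began the study of envy-freeness under random utilities. For densities bounded above and below on $[0,1]$, complete Sum-envy-free allocations are likely to exist once $m\ge Cn\log n/\log\log n$ for a suitable constant $C$ [14]. This order is necessary unless $m$ is close to a multiple of $n$ [13]. Manurangsi et al. [15] proved the same upper bound for Avg-envy-freeness with bounded weight ratios. Recent work also treats subsidies [16] and non-additive utilities [12].

**House Allocation.** Sum-envy-free and Avg-envy-free house allocations can be found in polynomial time whenever they exist [7, 4]. The SumAvg version is NP-hard [10]. For random utilities, Gan et al. [7] showed that $O(n\log n)$ houses suffice for Sum-envy-freeness. The closest result to ours is the threshold $(e\pm\varepsilon)n$ of [14]. It rests on the fact that a house which two agents rank first can be deleted for good. With weights this fails, since the heavier agent may be able to keep the house. Thresholds are also known for the different concept of popular matchings, without weights [11] and with two weight classes [8]. We know of no earlier threshold for a weighted envy concept in house allocation.

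## 2 Our Model and Contributions

The agents $1,\dots,n$ have weights $0<w_1\le\dots\le w_n$, where $n\ge2$. All utilities $u_i(r)$ are independent. Those of agent $i$ have a continuous distribution function $F_i$ with $F_i(0)=0$. Utilities are *uniform* if every $F_i$ is uniform on $[0,1]$. Let $P(m)$ be the probability that a SumAvg-envy-free house allocation exists with $m$ houses.

### 2.1 The Threshold

Let $c_{ij}=\min\{1,w_i/w_j\}$, and let $U_i$ have distribution $F_i$. For $\ell>0$ and $\lambda\in(0,\infty)^n$, define
$$b_{ij}(\ell)=\mathbb E\left[\frac{F_i(c_{ij}U_i)^{\ell}}{F_i(U_i)}\right],\qquad B_j(\lambda)=\sum_{i=1}^n b_{ij}(\lambda_i),$$
and let
$$m^*=\inf_{\lambda\in(0,\infty)^n}\ \max_j\ \lambda_je^{B_j(\lambda)}.$$
For uniform utilities, $b_{ij}(\ell)=c_{ij}^{\ell}/\ell$. Informally, agent $j$ gets the best of $\lambda_j$ houses, and only a fraction $e^{-B_j(\lambda)}$ of all houses can be given to her without causing envy.

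Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$, all weights and all distributions $F_1,\dots,F_n$ as above,*
$$P(m)\ge1-\tfrac1n\quad\text{if } m\ge m^*+C\sqrt{n\ln^3n},$$
$$P(m)\le\tfrac1n\quad\text{if } m\le m^*-C\sqrt{n\ln^3n}.$$

With probability one, a polynomial-time algorithm finds such an allocation whenever it exists (Observation 1). The error term cannot be replaced by $o(\sqrt n)$ (Observation 3).

**Example 1.** For equal weights, $B_j(\lambda)=\sum_i1/\lambda_i$, and so $m^*=\min_\ell \ell e^{n/\ell}=en$. This recovers the threshold of [14] and narrows its error term from $\varepsilon n$ to $O(\sqrt{n\ln^3n})$.

### 2.2 Comparing the Three Concepts

We evaluate the threshold in two settings. The first has a fixed number of weight classes.

**Theorem 2.** *Suppose that all agents have the same fixed non-atomic utility distribution with bounded support. Suppose that the weights take $K$ fixed values, and that the $k$-th smallest is held by $(\alpha_k+o(1))n$ agents, where $\alpha_k>0$. Then $m^*=(\gamma_K+o(1))n$, where*
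$$\gamma_0=0,\qquad x_k=\max\{\alpha_k,\gamma_{k-1}\},\qquad \gamma_k=x_ke^{\alpha_k/x_k}.$$

The second has continuously distributed weights. Here the number of empty houses is smaller than the error term of Theorem 1, so a further argument is needed.

**Theorem 3.** *There is a universal constant $\kappa\in[2,9]$, defined in Lemma 4, with the following property. Let utilities be uniform. Let the weights be drawn independently from a fixed density $f$ on $[a,a']$, where $a>0$, $f$ is Lipschitz on $[a,a']$, and $f(a)>0$. Put $\sigma=\sqrt{af(a)n}$. Then for every fixed $\varepsilon>0$, as $n\to\infty$,*
$$P(m)\to1\ \text{ if } m\ge n+(\kappa+\varepsilon)\sigma,\qquad P(m)\to0\ \text{ if } m\le n+(\kappa-\varepsilon)\sigma.$$

Thus, to leading order, only the density of the *lightest* weights matters.

**Example 2.** Liu and Xiao drew weights from the ranges $[1,100]$ and $[101,200]$, and saw SumAvg-envy-free allocations more often for the first. For continuous uniform weights on these ranges, $af(a)$ equals $1/99$ and $101/99$. Asymptotically, the second range therefore needs $\sqrt{101}\approx10$ times as many empty houses.

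| Weights | Sum | Avg | SumAvg |
|---|---|---|---|
| all equal | $en$ [14] | $en$ [14] | $en$ [14] |
| 2 classes of equal size | $en$ [14] | $e^{\Theta(n)}$ **(Obs. 2)** | $\approx1.96n$ **(Thm. 2)** |
| 100 classes of equal size | $en$ [14] | $e^{\Theta(n)}$ **(Obs. 2)** | $\approx1.04n$ **(Thm. 2)** |
| as in Theorem 3 | $en$ [14] | $e^{\Theta(n)}$ **(Obs. 2)** | $n+\kappa\sigma$ **(Thm. 3)** |

*Table 1. Asymptotic number of houses needed under uniform utilities. Boldface marks the results proved here.*

Complete allocations behave differently.

**Theorem 4.** *Let utilities be uniform and additive, and let the weights be independent and uniform on a fixed interval $[a,a']$ with $0<a<a'$. Suppose that $k+0.1\le m/n\le k+0.9$ for an integer $1\le k\le\ln n/(100\ln\ln n)$. Then, with probability tending to one, no complete SumAvg-envy-free allocation exists.*

So for complete allocations, the relaxed concept does not improve the order $n\log n/\log\log n$ at which both stronger concepts are already attainable [14, 15].

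Section 4 proves Theorem 4. Section 5 proves Theorem 1, and Section 6 proves Theorems 2 and 3.

## 3 Preliminaries

An allocation $\pi$ gives disjoint bundles $\pi(1),\dots,\pi(n)$ to the agents. It is *complete* if it uses every resource, and it is a *house allocation* if every bundle has size one. "With high probability" means with probability tending to one as $n\to\infty$.

**Definition 1** ([10]). An allocation is Sum-envy-free (SEF) if $u_i(\pi(i))\ge u_i(\pi(j))$ for all $i,j$. It is Avg-envy-free (AEF) if $u_i(\pi(i))/w_i\ge u_i(\pi(j))/w_j$ for all $i,j$. It is SumAvg-envy-free (SAEF) if every pair $i,j$ satisfies one of these inequalities, that is,
$$u_i(\pi(i))\ge c_{ij}\,u_i(\pi(j)).$$
We say that $i$ *envies* $j$ if the last inequality fails.

**Costs.** The *cost* of house $r$ to agent $i$ is $x_i(r)=-\ln F_i(u_i(r))$. Costs are independent exponential variables of rate one. We identify a house with its vector of costs, whose distribution we call $\mu$.

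Let $Q_i(p)=\inf\{v:F_i(v)\ge p\}$. Then $u_i(r)=Q_i(e^{-x_i(r)})$ almost surely, and $Q_i(p)\le v$ if and only if $p\le F_i(v)$. Define
$$\varphi_{ij}(s)=-\ln F_i\big(Q_i(e^{-s})/c_{ij}\big).$$
If agent $i$'s own house costs her $s$ and agent $j$ holds $r$, then
$$i\text{ does not envy }j\iff x_i(r)\ge\varphi_{ij}(s).\tag{1}$$
The function $\varphi_{ij}$ is nonnegative and nondecreasing. If $w_j\le w_i$, and in particular if $j\le i$, then $\varphi_{ij}(s)=s$.

Let $T_\ell$ denote an exponential variable of rate $\ell$.

**Property 1.** *The value $b_{ij}(\ell)$ is nonincreasing in $\ell$ and in $j$. It is at most $1/\ell$, with equality if $w_j\le w_i$. Moreover, for all $\theta>0$,*
$$\mathbb E\,e^{\theta\varphi_{ij}(T_{\ell+\theta})}\le e^{\theta b_{ij}(\ell)},\qquad \mathbb E\,e^{-\theta\varphi_{ij}(T_\ell)}\le e^{-\theta b_{ij}(\ell+\theta)}.\tag{2}$$

*Proof.* Let $p(x)=F_i(c_{ij}Q_i(e^{-x}))$. Then $p(x)\le e^{-x}$, with equality if $c_{ij}=1$. Substituting $U_i=Q_i(e^{-x})$ gives
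$$b_{ij}(\ell)=\int_0^\infty p(x)^\ell\,dx,\tag{3}$$
which proves the first claims.

The variable $Q_i(e^{-T_\ell})$ has the continuous distribution function $F_i^\ell$. So (1) gives $\Pr[\varphi_{ij}(T_\ell)>x]=p(x)^\ell$. Hence the two expectations in (2) are
$$1+\theta\int_0^\infty e^{\theta x}p(x)^{\ell+\theta}dx\le1+\theta b_{ij}(\ell)$$
and
$$1-\theta\int_0^\infty e^{-\theta x}p(x)^{\ell}dx\le1-\theta b_{ij}(\ell+\theta).$$
Now use $1+y\le e^y$. ∎

In particular, $B_1(\lambda)=\sum_i1/\lambda_i$. Taking all $\lambda_i=n$ shows that $m^*\le en$.

For $t\in(0,\infty)^n$, define
$$\Phi_j(t)=\sum_{i=1}^n\varphi_{ij}(t_i),\qquad S_j(t)=\{x: x_j<t_j,\ x_i\ge\varphi_{ij}(t_i)\text{ for all }i\ne j\}.$$
If $t$ lists the agents' costs for their own houses, then $S_j(t)$ consists of the better houses that $j$ could take without being envied.

**Property 2.** *The sets $S_1(t),\dots,S_n(t)$ are disjoint, and $\mu(S_j(t))=(e^{t_j}-1)e^{-\Phi_j(t)}$.*

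*Proof.* For $j<i$, we have $x_i\ge t_i$ on $S_j(t)$ and $x_i<t_i$ on $S_i(t)$. By independence, $\mu(S_j(t))=(1-e^{-t_j})e^{-(\Phi_j(t)-t_j)}$. ∎

**The Poisson model.** In the Poisson model with parameter $z$, the houses form a Poisson point process $\mathcal X$ of intensity $z\mu$. Its restrictions to disjoint sets are independent. We use two further standard facts.

- **(F1)** A Poisson variable with integer mean $m$ has median $m$ [2]. Consider a property that is preserved by adding houses. It follows that the probability that it holds with exactly $m$ houses is at most twice the probability that it holds in the Poisson model with parameter $m$. The same is true of the probability that it fails.
- **(F2)** The Mecke formula [9, Chapter 4]: for measurable $h\ge0$, the expected sum of $h(r_1,\dots,r_n,\mathcal X\setminus\{r_1,\dots,r_n\})$ over all $n$-tuples of distinct points of $\mathcal X$ equals $z^n\int\mathbb E\,h(r_1,\dots,r_n,\mathcal X)\,d\mu^n$.

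## 4 Indivisible Resource Allocations

We adapt the counting argument of Manurangsi and Suksompong [13] by applying it to agents of nearly equal weight.

*Proof of Theorem 4.* Let $R=2k+2$ and let $n$ be large. Cut $[a,a']$ into $\Theta(R)$ equal intervals, so short that weights in the same or adjacent intervals have ratio at most $1+1/(2R)$. With high probability, every interval contains $\Omega(n/R)$ weights. Fix such weights.

For a complete allocation $\pi$, call $h_i=\min\{|\pi(i)|,R+1\}$ the *size* of agent $i$. A pair $(i,j)$ is *bad* if $h_i<h_j$ and the two weights lie in the same or adjacent intervals.

Fix $\pi$, a bad pair $(i,j)$, and $h_i+1$ resources of $\pi(j)$. If agent $i$ values each of them above $1-1/(2R+2)$, then
$$u_i(\pi(j))>h_i+\tfrac12\ge\left(1+\tfrac1{2R}\right)h_i\ge u_i(\pi(i))/c_{ij},$$
so $i$ envies $j$. This event has probability at least $(2R+2)^{-(R+1)}\ge n^{-0.05}$, and the events for different bad pairs are independent. An allocation with at least $n^{1.1}$ bad pairs is therefore SAEF with probability at most $\exp(-n^{1.05})$. There are only $n^m=\exp(O(n\ln^2n))$ allocations, so with high probability no such allocation is SAEF.

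Now consider an allocation with fewer than $n^{1.1}$ bad pairs. In each interval, a most frequent size is shared by $\Omega(n/R^2)$ agents. So only $O(R^2n^{0.1})$ agents in that interval and its neighbors have another size. It follows that all intervals have the same most frequent size $h$, and that all but $n^{0.2}$ agents have size $h$.

Since $m\le(k+0.9)n$, we have $h\le k$. The exceptional agents thus hold at least $0.1n$ resources, and one of them holds at least $0.1n^{0.8}$. By the Chernoff bound, with high probability each agent values at most $2mn^{-0.3}=o(n^{0.8})$ resources below $n^{-0.3}$. Then everyone values this large bundle at $\Omega(\sqrt n)$, and the agents of size $h$ envy its owner. ∎

## 5 House Allocations

We begin with two simple observations. The first uses the deletion idea of [7, 4]. It applies to our random instances almost surely.

**Observation 1.** *If no agent values two houses equally, then in polynomial time we can find an SAEF house allocation or decide that none exists.*

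*Proof.* Every agent $i$ keeps a list, initially of all houses, and points to her favorite house $p_i$ on it. If $u_i(p_i)<c_{ij}u_i(p_j)$ for some $i,j$, or if $p_i=p_j$ for some $i>j$, delete $p_j$ from the list of $j$. Repeat this step, which can occur at most $nm$ times.

By induction, no SAEF house allocation $\pi$ uses a deleted entry. Indeed, the induction hypothesis gives $u_i(\pi(i))\le u_i(p_i)$, strictly if $\pi(i)\ne p_i$. So in both cases, giving $p_j$ to $j$ would make $i$ envy $j$.

If a list becomes empty, there is no solution. If no deletion applies, the pointers form one. ∎

The second observation gives the Avg column of Table 1. Its upper bound on the number of houses follows the argument of [7].

**Observation 2.** *Let utilities be uniform and let $\Pi=\prod_i(w_i/w_1)$. An AEF house allocation exists with probability at most $m/\Pi$. It exists with probability at least $1-1/n$ if $m\ge2e\Pi n\ln n$.*

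*Proof.* The house $r$ of agent 1 must satisfy $u_i(r)\le w_1/w_i$ for all $i$. Each house does so with probability $1/\Pi$.

Conversely, call $r$ *good* for $j$ if $u_j(r)>1-1/n$ and $u_i(r)\le(1-1/n)c_{ji}$ for all $i\ne j$. This has probability at least $1/(en\Pi)$, and no house is good for two agents. By a union bound, every agent has a good house with probability at least $1-1/n$. Assigning good houses is AEF. ∎

### 5.1 Three Lemmas

The difficulty in Theorem 1 is a feedback between the agents. A light agent can block a house for a heavy agent. The heavy agent then takes another house, which may leave light agents worse off and make them block more.

The first lemma removes this feedback by comparing the true costs with *independent* variables. Call a set $D\subseteq(0,\infty)^n$ *down-closed* if lowering coordinates within $(0,\infty)$ never leaves $D$.

**Lemma 1.** *Let $D$ be a down-closed Borel set, and let $\rho_1,\dots,\rho_n>0$ satisfy $ze^{-\Phi_j(t)}\ge\rho_j$ for all $t\in D$ and all $j$. Let $\tau_1,\dots,\tau_n$ be independent exponential variables of rates $\rho_1,\dots,\rho_n$. In the Poisson model with parameter $z$, an SAEF house allocation whose cost vector lies in $D$ exists with probability at least $\Pr[\tau\in D]$.*

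*Proof.* Take $\tau$ independent of the houses. We replace its coordinates by real houses, from the lightest agent to the heaviest.

Let $H_k$ be the event that there are distinct houses $r_1,\dots,r_k$ such that the vector
$$t=(x_1(r_1),\dots,x_k(r_k),\tau_{k+1},\dots,\tau_n)$$
lies in $D$, and $x_i(r_j)\ge\varphi_{ij}(t_i)$ for all $j\le k$ and all $i\ne j$. Then $H_0$ is the event $\tau\in D$. By (1), $H_n$ is the event in the statement. It suffices to prove $\Pr[H_k]\ge\Pr[H_{k-1}]$.

Condition on $\tau_{k+1},\dots,\tau_n$. For $s>0$, let $G_s$ be the event that $H_{k-1}$ holds with $s$ in place of $\tau_k$. Since $\varphi_{kj}(s)=s$ for $j<k$ and $D$ is down-closed, we have two facts:

1. $G_s$ implies $G_{s'}$ for all $s'<s$.
2. $G_s$ depends only on the houses with $x_k\ge s$.

Fix a finite set of positive numbers. Let $Z$ be its largest element $s$ for which $G_s$ holds, with $Z=0$ if there is none. For $s>0$, the event $Z=s$ depends only on the houses with $x_k\ge s$. Condition on these houses and suppose that $Z=s$. Choose a witness $r_1,\dots,r_{k-1}$ for $G_s$ by a fixed rule, and let $t$ be its vector, so that $t_k=s$.

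The set $S_k(t)$ lies in the region $x_k<s$, on which we have not conditioned. By Property 2, $z\mu(S_k(t))\ge\rho_ks$. So $S_k(t)$ contains a house $r_k$ with probability at least $1-e^{-\rho_ks}$.

Such a house differs from $r_1,\dots,r_{k-1}$ and satisfies the constraints for $j=k$. Giving it to agent $k$ lowers $t_k$, which preserves all other conditions. Thus $H_k$ holds, and
$$\Pr[H_k]\ge\mathbb E[1-e^{-\rho_kZ}].$$

Let the finite set increase to the positive rationals. Then $Z$ increases to $Z^*=\sup\{s:G_s\text{ holds}\}$, where $\sup\emptyset=0$. Since $\tau_k$ is independent of $Z^*$,
$$\Pr[H_k]\ge\mathbb E[1-e^{-\rho_kZ^*}]=\Pr[\tau_k\le Z^*]\ge\Pr[H_{k-1}].\qquad∎$$

For non-existence, we count only the allocations that cannot be improved by a single move. An SAEF house allocation with cost vector $t$ is *tight* if no unassigned house lies in $\bigcup_jS_j(t)$.

**Lemma 2.** *In the Poisson model with parameter $z$, an SAEF house allocation exists with probability at most*
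$$N(z)=\int_{(0,\infty)^n}\prod_{j=1}^n\rho_j\exp\big(-\rho_j(e^{t_j}-1)\big)\,dt,\qquad\text{where }\rho_j=ze^{-\Phi_j(t)}.$$

*Proof.* Moving agent $j$ to an unassigned house in $S_j(t)$ preserves SAEF and lowers her cost. So an SAEF house allocation of minimum total cost is tight. It suffices to show that $N(z)$ is the expected number of tight allocations.

Apply (F2), writing $t_j$ for agent $j$'s cost of her own house. Integrating that house's other coordinates subject to (1) gives the factor $ze^{-\Phi_j(t)}dt_j=\rho_j\,dt_j$. By Property 2, the remaining houses avoid all sets $S_j(t)$ with probability $\exp(-\sum_j\rho_j(e^{t_j}-1))$. ∎

The bounds (2) shift all rates by $\theta$. The third lemma shows that few additional houses pay for such a shift.

**Lemma 3.** *Let $z,\theta>0$ and $L\ge1$. Suppose that $\lambda\in(0,\infty)^n$ satisfies $\sum_i1/\lambda_i\le L$ and $\lambda_j-\theta\le ze^{-B_j(\lambda)}$ for all $j$. Then there is a vector $\lambda'\ge\lambda$ such that*
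$$\lambda'_j+\theta\le(z+32L^2\theta)\,e^{-B_j(\lambda')}\quad\text{for all }j.$$

*Proof.* Raising every $\lambda_j$ to $\theta+ze^{-B_j(\lambda)}$ preserves the hypotheses. By Property 1, we may therefore assume that $\lambda_1\le\dots\le\lambda_n$.

Let $v_j=\sum_{i\le j}1/\lambda_i$ and $\eta=16L\theta$. For $0\le v\le v_n$, define
$$y(v)=ze^{v-v_n},\qquad Y(v)=y(v)+\eta(1+v).$$
Write $y_j=y(v_j)$ and $Y_j=Y(v_j)$. Since $Y_n\le z+32L^2\theta$, it suffices to achieve
$$\lambda'_j+\theta\le Y_ne^{-B_j(\lambda')}.\tag{4}$$
Note that $(\ln Y)'=(y+\eta)/Y\le1$, so $Y/y$ is nonincreasing.

Let $k$ be the largest index with $4L\lambda_k<Y_k$, or $k=0$ if there is none. Set
$$\lambda'_j=\frac{Y_k}4\ \text{ for }j\le k,\qquad \frac1{\lambda'_j}=\ln\frac{Y_j}{Y_{j-1}}\ \text{ for }j>k.$$
Then $\lambda'\ge\lambda$. This follows from the choice of $k$ for $j\le k$, and from $(\ln Y)'\le1$ for $j>k$.

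*Case $j\le k$.* We have $k\le L\lambda_k<Y_k/4$. Hence
$$B_j(\lambda')\le\sum_i1/\lambda'_i\le1+\ln(Y_n/Y_k).$$
Since $Y_k\ge\eta\ge16\theta$, we also have $\lambda'_j+\theta\le5Y_k/16<Y_k/e$. This gives (4).

*Case $j>k$.* Now $\lambda_j\ge Y_j/(4L)\ge4\theta$, and $\eta/y_j\ge\eta/Y_j\ge4\theta/\lambda_j$. Put $q=Y_{j-1}/y_{j-1}\ge1$. On $[v_{j-1},v_j]$,
$$(\ln Y)'=\left(1+\frac\eta y\right)\frac yY\ge\frac{1+4\theta/\lambda_j}{q}.$$
Integrate, and use $1/(1+u)\le1-u/2$ for $0\le u\le1$. This gives $\lambda'_j\le q(\lambda_j-2\theta)$, and hence
$$\lambda'_j+\theta\le q(\lambda_j-\theta)\le qze^{-B_j(\lambda)}.$$
The terms of $B_j$ with $i<j$ do not increase when $\lambda$ is replaced by $\lambda'$. Thus
$$B_j(\lambda')-B_j(\lambda)\le\sum_{i\ge j}\left(\frac1{\lambda'_i}-\frac1{\lambda_i}\right)=\ln\frac{Y_n}{Y_{j-1}}-\ln\frac z{y_{j-1}}=\ln\frac{Y_n}{qz}.$$
The last two displays give (4). ∎

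### 5.2 Proof of the Threshold

We prove a more flexible statement, which we will also use in Section 6.

**Theorem 5.** *Let $L=4\ln(3n)$, $\theta\ge L$ and $W=100(L^2\theta+nL/\theta)$.*

*(a) If $m\ge m^*+W$, then with probability at least $1-1/n$ there is an SAEF house allocation in which each agent $j$ has cost at most $\min\{L/\theta,L^2/j\}$.*

*(b) If $m\le m^*-W$, then $P(m)\le1/n$.*

Theorem 1 follows by taking $\theta=\max\{L,\sqrt{n/L}\}$.

*Proof of (a).* Let $z_0=m^*+1\le4n$, and choose $\lambda$ with $\lambda_je^{B_j(\lambda)}\le z_0$ for all $j$. Since $\ln u\le u/2$,
$$B_1(\lambda)\le\ln z_0+\ln(1/\lambda_1)\le\ln z_0+B_1(\lambda)/2.$$
So $\sum_i1/\lambda_i=B_1(\lambda)\le2\ln(4n)\le L$.

Put $z_1=z_0+32L^2\theta$. Lemma 3 gives $\lambda'\ge\lambda$ with
$$\rho_j:=z_1e^{-B_j(\lambda')}\ge\lambda'_j+\theta.$$
The sequence $\rho_j$ is nondecreasing and $\sum_j1/\rho_j\le L$. Hence $\rho_j\ge\max\{\theta,j/L\}$.

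Define the down-closed set
$$D=\{t:\ t_j\le L/\rho_j\ \text{ and }\ \Phi_j(t)\le B_j(\lambda')+L/\theta\ \text{ for all }j\}.$$
Every vector in $D$ satisfies the required cost bounds. Since $e^{L/\theta}\le1+2L/\theta\le3$,
$$z_1e^{L/\theta}\le m^*+1+8nL/\theta+96L^2\theta\le m.$$
Therefore $me^{-\Phi_j(t)}\ge\rho_j$ on $D$, and Lemma 1 applies with $z=m$.

For each $j$, we have $\Pr[\tau_j>L/\rho_j]=e^{-L}$. By independence, (2) and $\rho_i-\theta\ge\lambda'_i$, we have $\mathbb E\,e^{\theta\Phi_j(\tau)}\le e^{\theta B_j(\lambda')}$. Markov's inequality gives
$$\Pr[\Phi_j(\tau)>B_j(\lambda')+L/\theta]\le e^{-L}.$$
Thus $\Pr[\tau\notin D]\le2ne^{-L}$. By (F1), the failure probability with exactly $m$ houses is at most $4ne^{-L}\le1/n$. ∎

*Proof of (b).* We may assume $m\ge1$. Note that $m+1\le m^*\le3n$. By (F1), monotonicity in $z$ and Lemma 2,
$$P(m)\le2\int_m^{m+1}N(z)\,dz.$$
Write $|t|=\sum_jt_j$. For fixed $t$, substitute $z=ye^{|t|}$. Then
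$$\rho_j=y\exp\Big(\sum_{i<j}\big(t_i-\varphi_{ij}(t_i)\big)\Big),$$
which depends only on $y$ and $t_1,\dots,t_{j-1}$. We obtain $P(m)\le2\int_0^{m+1}I(y)\,dy$, where
$$I(y)=\int\mathbf 1\big[ye^{|t|}\le m+1\big]\prod_j\rho_je^{t_j}\exp\big(-\rho_j(e^{t_j}-1)\big)\,dt.$$

The $j$-th factor is a probability density in $t_j$. Integrating in the order $t_n,\dots,t_1$ shows that $I(y)\le1$.

For a second bound, let $\Pr_y$ refer to drawing $t_1,\dots,t_n$ in order, with $t_j$ exponential of rate $\rho_j$ given the earlier values. From $e^{t_j}-1\ge t_j$ we get
$$I(y)\le\frac{m+1}{y}\,{\Pr}_y\big[ye^{|t|}\le m+1\big].\tag{5}$$

We claim that the probability in (5) is at most $ne^{-L}$ when $y\ge1/(4n)$. Let $\lambda_i=\rho_i+\theta$, which is determined before $t_i$ is drawn. Applying the second bound in (2) conditionally to $t_n,\dots,t_1$ gives
$$\mathbb E_y\exp\big(\theta B_j(\lambda)-\theta\Phi_j(t)\big)\le1\quad\text{for each }j.$$
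So, except with probability at most $ne^{-L}$,
$$\Phi_j(t)\ge B_j(\lambda)-L/\theta\quad\text{for all }j.\tag{6}$$

Suppose that both (6) and $ye^{|t|}\le m+1$ hold. Put $z_1=(m+1)e^{L/\theta}$. Then
$$z_1+32L^2\theta\le m+1+6nL/\theta+32L^2\theta<m^*,$$
and
$$\lambda_j-\theta=\rho_j=ye^{|t|}e^{-\Phi_j(t)}\le z_1e^{-B_j(\lambda)}.$$
Since $\rho_1=y$, the case $j=1$ gives $\sum_i1/\lambda_i\le\ln(z_1/y)\le\ln(12n^2)\le L$. Lemma 3 now yields $\lambda'$ with $\max_j\lambda'_je^{B_j(\lambda')}<m^*$. This contradicts the definition of $m^*$ and proves the claim.

Finally, use $I(y)\le1$ for $y<1/(4n)$ and (5) for larger $y$:
$$P(m)\le2\left(\frac1{4n}+3n^2e^{-L}\ln(12n^2)\right)\le\frac1n.\qquad∎$$

**Observation 3.** *The error term in Theorem 1 cannot be replaced by $o(\sqrt n)$.*

*Proof.* Take equal weights and $z=en-\sqrt n$, and let $\mathcal N$ be standard normal. Apply Lemma 1 with $D=\{t:\sum_jt_j\le1\}$ and $\rho_j=z/e$. In the Poisson model, the existence probability is at least
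$$\Pr[\mathrm{Poisson}(z/e)\ge n]\to\Pr[\mathcal N\ge1/e].$$
An error term $o(\sqrt n)$ would bound it above by
$$\tfrac1n+\Pr[\mathrm{Poisson}(z)\ge en-o(\sqrt n)]\to\Pr[\mathcal N\ge1/\sqrt e],$$
which is smaller. ∎

## 6 Weight Distributions

### 6.1 Few Weight Classes

*Proof of Theorem 2.* Let $\bar v$ be the right end of the support of the common distribution $F$. If $w_i<w_j$, then $F(c_{ij}\bar v)\le q$ for a constant $q<1$. By (3), $b_{ij}(\ell)\le q^{\ell-1}$ for $\ell\ge1$.

For the upper bound, set $\lambda_j=x_kn$ for each agent $j$ of class $k$. Then $B_j(\lambda)=\sum_{l\ge k}\alpha_l/x_l+o(1)$. Repeated use of $x_le^{\alpha_l/x_l}=\gamma_l\le x_{l+1}$ gives $\lambda_je^{B_j(\lambda)}\le(\gamma_K+o(1))n$.

For the lower bound, take any $\lambda$ and let $z=\max_j\lambda_je^{B_j(\lambda)}$. Let $y_k=z\exp(-\sum_i1/\lambda_i)$, where the sum is over the agents in classes above $k$. Every agent $j$ of class $k$ has $\lambda_j\le y_{k-1}$. If that class has $n_k$ agents, then
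$$y_k\ge y_{k-1}e^{n_k/y_{k-1}}.$$
The number $\gamma_k$ is the minimum of $xe^{\alpha_k/x}$ over positive $x\ge\gamma_{k-1}$, and it is continuous in $\alpha_k$ and $\gamma_{k-1}$. By induction, $y_k\ge(\gamma_k-o(1))n$, uniformly in $\lambda$. Since $y_K=z$, the theorem follows. ∎

### 6.2 Continuous Weights

We first define $\kappa$ through a continuous version of $m^*$. Write $u^+=\max\{u,0\}$. For a nondecreasing function $g$ on $[0,T]$, the *value* of a positive measurable function $\lambda$ is
$$\sup_{0\le x\le T}\ \lambda(x)\exp\left(\int_0^T\frac{e^{-\lambda(y)(g(x)-g(y))^+}}{\lambda(y)}\,dy\right).\tag{7}$$
Let $M(g)$ be the infimum of all values. Taking $\lambda\equiv T$ shows that $M(g)\le eT$. Let $M_T$ denote $M(g)$ for $g(x)=x$.

**Lemma 4.** *The limit $\kappa=\lim_{T\to\infty}(M_T-T)$ exists and lies in $[2,9]$.*

*Proof.* Let $g(x)=x$. Given $\lambda$ and $z$, put
$$Y(x)=z\exp\left(-\int_x^T\frac{dy}{\lambda(y)}\right),\qquad\beta(x)=\int_0^x\frac{e^{-\lambda(y)(x-y)}}{\lambda(y)}\,dy.$$
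The value of $\lambda$ is at most $z$ if and only if $\lambda e^\beta\le Y$ on $[0,T]$. In that case $Y$ is absolutely continuous, and $Y'=Y/\lambda\ge1+\beta$ almost everywhere.

*Monotonicity.* If $\lambda$ has value $z$, then its restriction to $[0,T']$ has value at most $Y(T')\le z-(T-T')$. So $M_T-T$ is nondecreasing.

*Lower bound.* Let $\lambda$ have value $z$. Integrating $Y'\ge1+\beta$ gives
$$z-T\ge Y(0)+\int_0^T\frac{1-e^{-\lambda(y)(T-y)}}{\lambda(y)}\cdot\frac{dy}{\lambda(y)}.$$
Keep only $y\le T/2$. The first fraction decreases in $\lambda$, and we have $\lambda\le Y$, $dy/\lambda=dY/Y$ and $Y(T/2)\ge T/2$. Hence
$$z-T\ge Y(0)+\int_{Y(0)}^{Y(T/2)}\frac{1-e^{-uT/2}}{u^2}\,du\ge\int_0^{T/2}\min\left\{1,\frac{1-e^{-uT/2}}{u^2}\right\}du.$$
The right side tends to $\int_0^\infty\min\{1,u^{-2}\}\,du=2$.

*Upper bound.* Write $u=x+9$ and take $\lambda=u(u^2-27)/(u^2+27)\ge u/2$. The function $Y=u-27/u$ solves $Y'=Y/\lambda$, and $z=Y(T)<T+9$. Splitting the following integral at $v=u/2$ gives
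$$\beta(x)\le\int_9^u\frac2v\,e^{-v(u-v)/2}\,dv\le\frac{16}{u^2}+\frac8{9u}e^{-9u/4}\le\frac{17}{u^2}\le\ln\left(1+\frac{27}{u^2}\right)=\ln\frac Y\lambda.$$
Thus $M_T\le T+9$. ∎

To prove Theorem 3, we apply the general threshold to the $n^{0.55}$ lightest agents, for whom its error term is negligible. We then show that the other agents waste very few houses.

*Proof of Theorem 3.* Let $n$ be large, and put $J=\lfloor n^{0.55}\rfloor$ and $v_i=\ln(w_i/a)$. For uniform utilities,
$$\varphi_{ij}(s)=\big(s-(v_j-v_i)^+\big)^+,\qquad b_{ij}(\ell)=e^{-\ell(v_j-v_i)^+}/\ell.$$
The $v_i$ are order statistics from a Lipschitz distribution function that equals $af(a)v+O(v^2)$ for $v\ge0$. By the Chernoff bound, the following hold with high probability.

- **(W1)** $\sigma^2v_i=i+O(\sqrt{J\ln n}+J^2/n)$ for all $i\le J$.
- **(W2)** Every interval of length $d$ contains $O(nd+\ln n)$ of the $v_i$.

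Fix such weights. Call agents $1,\dots,J$ *light* and the others *heavy*. Let $m^*_J$ be the value of $m^*$ for the light agents alone.

*Step 1: $m^*_J=J+(\kappa+o(1))\sigma$.* Let $T=J/\sigma=\Theta(n^{0.05})$. Cut $[0,T]$ into $J$ equal intervals, and let $g$ equal $\sigma v_i$ on the $i$-th.

If $\lambda$ has value $z$, we may raise $\lambda(x)$ to $z$ divided by the exponential factor in (7). The new function has value at most $z$ and is constant on each interval. For such functions, writing $\lambda_i/\sigma$ for the constant on the $i$-th interval turns (7) into $\max_j\lambda_je^{B_j(\lambda)}/\sigma$ for the light agents. Thus $m^*_J=\sigma M(g)$.

By (W1), $|g(x)-x|\le n^{-0.2}$ on $[0,T]$. The function $d\mapsto e^{-\ell d}/\ell$ is 1-Lipschitz on $[0,\infty)$ for every $\ell>0$. So replacing $g(x)$ by $x$ changes the integral in (7) by at most $2Tn^{-0.2}$. Hence
$$|M(g)-M_T|=O(T^2n^{-0.2})=o(1),$$
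and Lemma 4 completes this step.

*Step 2: non-existence.* Let $n\le m\le n+(\kappa-\varepsilon)\sigma$; the case $m<n$ is trivial. Let the heavy agents $j=n,n-1,\dots,J+1$ in turn remove their favorite remaining house $r_j$.

We claim that no SAEF house allocation gives $r_j$ to an agent $i<j$. By downward induction, agent $j$ receives none of $r_{j+1},\dots,r_n$. If $i$ received $r_j$, then $j$ would hold a strictly worse house and would envy $i$. This proves the claim.

So the light agents need an SAEF allocation among the $m-n+J$ houses left. Their utilities for these houses are independent of the removals. By Step 1, $m-n+J\le m^*_J-\varepsilon\sigma/2$. Since $\sqrt{J\ln^3J}=o(\sigma)$, Theorem 1 gives $P(m)\le1/J$.

*Step 3: existence.* Let $m\ge n+(\kappa+\varepsilon)\sigma$. Put
$$L=4\ln(3n),\qquad\theta=n^{0.48},\qquad d_i=\min\{L/\theta,L^2/i\}.$$
Call a house $r$ *safe* for a heavy agent $j$ if $x_i(r)\ge\varphi_{ij}(d_i)$ for all $i<j$. This has probability $e^{-\beta_j}$, where $\beta_j=\sum_{i<j}\varphi_{ij}(d_i)$.

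The $i$-th term of $\beta_j$ is nonzero only if $v_j-v_i<d_i\le L/\theta$. By (W2), this forces $j-i=O(n^{0.52}L)\le j/2$, and hence $d_i\le2L^2/j$. Using (W2) again, there are $O(nL^2/j)$ nonzero terms. Therefore
$$\beta_j=O(nL^4/j^2)=o(1),\qquad\sum_{j>J}(e^{\beta_j}-1)=O(n^{0.45}L^4)=o(\sigma).$$

Process the heavy agents in the order $n,\dots,J+1$. Agent $j$ inspects the remaining houses from best to worst. She takes the first safe one, and the houses she inspected before it are discarded. This reveals nothing about the costs of agents $i<j$ for the houses that remain.

The expected number of houses discarded by $j$ is thus at most $e^{\beta_j}-1$. By Markov's inequality, with high probability at most $\varepsilon\sigma/2$ houses are discarded in total. In that case every heavy agent gets a house, and at least $j$ houses remain at the start of agent $j$'s turn.

Given that at least $j$ houses remain at that point, the probability that none of them is both safe and of cost at most $d_j=L^2/j$ is at most
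$$\exp\big(-je^{-\beta_j}(1-e^{-d_j})\big)\le e^{-L^2/4}.$$
So with high probability every heavy agent $j$ has cost at most $d_j$, and at least $J+(\kappa+\varepsilon/2)\sigma$ houses are left.

Apply Theorem 5(a) to the light agents and these houses, with the same $\theta$. Its term $W$ is $O(L^2n^{0.48})=o(\sigma)$. By Step 1, with high probability the light agents have an SAEF allocation in which each agent $i$ has cost at most $d_i$.

It remains to check the pairs $i<j$ with $j$ heavy. Agent $j$ prefers her house to every house left after her turn, so she does not envy $i$. Agent $i$ has cost at most $d_i$ and the house of $j$ is safe, so by (1) she does not envy $j$. The combined allocation is SAEF. ∎

## 7 Conclusion

We determined the threshold for SumAvg-envy-free house allocations under independent non-atomic utilities and arbitrary weights. With uniform utilities and uniformly drawn weights, Avg-, Sum- and SumAvg-envy-freeness require $e^{\Theta(n)}$, $\Theta(n)$ and $\Theta(\sqrt n)$ empty houses, respectively. This confirms and quantifies the advantage that Liu and Xiao observed for house allocation. For complete allocations under the same distributions, the relaxation does not improve the order $n\log n/\log\log n$.

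Two questions remain open. The first is whether $\kappa$ has a closed form. The second concerns correlated utilities. Our proofs use independence across agents and houses, so they do not cover the single-peaked preferences that were also tested in [10]. It would be interesting to know whether $n+o(n)$ houses can suffice there.
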